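# Reversing the Implicit Gradient: Machine-Learned Instruments without Sample Splitting

Claude

*Autonomous unpublished manuscript*

An instrument can be learned by minimizing the estimated variance of the estimator it produces. This is a bi-level problem, and its gradient contains an implicit term that passes through the estimator. We ask what this term does statistically. In the homoskedastic linear model it has the wrong sign: with many instruments it doubles the overfitting bias of ordinary first-stage prediction. Reversing it gives limited information maximum likelihood for the chosen architecture. We prove that the reversed criterion is efficient without sample splitting, over non-convex classes, well beyond the usual complexity limit of $n^{1/2}$. Up to logarithms, the limit becomes $n$ for normal errors, and $n^{2/3}$ for strongly log-concave errors when the first-stage estimation error is diffuse. The exponent $2/3$ is sharp. A randomly perturbed criterion reaches $n^{3/4}$ for arbitrary bounded errors and bounded instruments. The main tool is an inequality showing that a least squares fit overfits its noise almost only linearly.

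*Key words*: Instrumental Variables, Machine Learning, Bi-level Optimization, LIML, Log-concavity

## 1. Introduction

A flexible first stage can make instrumental variable (IV) estimates much more precise. It can also fit the endogenous part of the regressor, which brings back the bias that the instrument was meant to remove. A method for learning instruments must therefore choose a training criterion and control overfitting.

Singh, Hosanagar and Gandhi (2020), henceforth SHG, train the instrument to minimize the estimated variance of the IV estimator, and they control overfitting by cross-fitting. The estimated variance depends on the instrument directly, and also through the estimate at which the residuals are computed. SHG's Algorithm 1 differentiates through both channels. Their "lazy" update drops the second channel, the *implicit gradient*, to save computation.

This paper asks what weight the implicit gradient should receive. We give it a weight $\gamma$, so that $\gamma=1$ is the bi-level program and $\gamma=0$ is the lazy update. In the homoskedastic linear model, the right weight is $\gamma=-1$.

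The residual variance is smallest at the OLS estimate, so the bi-level program rewards an instrument for reproducing OLS. In effect, it adds the endogenous part of the regressor to the training label a second time. The reversed update subtracts that part, as limited information maximum likelihood (LIML) does.

The reversed label is uncorrelated with the structural error. This is enough to remove the bias of a linear first stage. A nonlinear learner, however, could exploit any remaining dependence between the two. Our main results show that it can do so only to a limited extent, even over a non-convex class for which the fit is a discontinuous function of the data.

As a result, the instrument can be learned and used on the same sample under weaker rate conditions. With strong instruments, the usual theory requires a first-stage error of $o(n^{-1/4})$. For the reversed criterion, the three cases in the abstract correspond to errors of $o(1)$, $o(n^{-1/6})$ and $o(n^{-1/8})$, up to logarithms.

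The sign also affects the quality of the instrument, so it matters under sample splitting too. Let $r$ be the correlation between the two errors. In a search for one relevant instrument among many, the required signal strength is proportional to $(1-r^2)^{-\gamma}$. No method improves on $\gamma=-1$ in that problem.

## 2. Related Literature

Belloni et al. (2012) prove efficiency of IV with a Lasso first stage when $s$ of $J$ instruments matter. They require $s\log(J\vee n)=o(n^{1/2})$ on the full sample, and $s\log(J\vee n)=o(n)$ with splitting. Chen, Chen and Lewis (2020) treat general learners with splitting. Without splitting, the general conditions we know of are a complexity bound of the same $n^{1/2}$ type, or leave-one-out stability (Chen, Syrgkanis and Austern (2022)). We assume neither. Angrist and Frandsen (2022) document the bias of full-sample machine learning first stages, and Ma, Navjeevan and Salahub (2026) tune the Lasso with this bias in mind.

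LIML is due to Anderson and Rubin (1949), and its canonical correlation form is classical. Its advantages with a *linear* first stage are well understood (Bekker (1994), Donald and Newey (2001), Carrasco and Tchuente (2015)). The idea of purging the regressor of the structural error, which gives independence under normality, underlies the tests of Kleibergen (2002) and Moreira (2003). Navjeevan (2023) is the closest work. He extends that idea to high-dimensional, heteroskedastic testing with a jackknife-linear first stage. Our first stage is nonlinear and uses each observation's own data. Keane and Neal (2023) stress that IV standard errors are small when the estimate is near OLS.

Our main inequality builds on mutual information bounds for selection bias (Russo and Zou (2016), Bu, Zou and Veeravalli (2020)). Those bounds involve the square root of the information, whereas ours is linear in it. A related bound for Gaussian noise and quadratic statistics is the logarithmic bound on the convex influence of a polytope (De, Nadimpalli and Servedio (2024)). Adding noise to training labels, as in Section 4, was used for prediction by Breiman (2000).

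## 3. Learning Instruments with a Weighted Implicit Gradient

We condition on the exogenous data $z_1,\dots,z_n$ and write the model in $n$-vectors:
$$y=\theta_0x+e,\qquad x=\pi+v. \tag{1}$$
The pairs $(e_i,v_i)$ are i.i.d. from a fixed law with mean zero, positive variances $\sigma_e^2$ and $\sigma_v^2$, covariance $\sigma_{ev}$ and correlation $r\in(-1,1)$. Put
$$\rho=\sigma_{ev}/\sigma_e^2,\qquad \mu=\|\pi\|,\qquad h^*=\pi/\mu .$$
Thus $h^*$ is the optimal instrument, and instruments are strong when $\mu^2\asymp n$. We call $\hat\theta$ *efficient* if it is first-order equivalent to the estimator that knows $h^*$:
$$\mu(\hat\theta-\theta_0)=h^{*\prime}e+o_p(1).$$

### 3.1. The Learning Criterion

A learner with weights $\eta$ produces $h=(H(z_i;\eta))_{i\le n}$ and the estimate $\theta(h)=h'y/h'x$. Under homoskedasticity, which SHG also assume in their Section 4, the estimated variance is
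$$\mathcal L(\theta,h)=\hat\sigma(\theta)^2\,\frac{h'h}{(h'x)^2},\qquad \hat\sigma(\theta)^2=\frac{\|y-\theta x\|^2}{n}.$$
For a fixed $\gamma\in[-1,1]$, consider the update
$$\eta\leftarrow\eta-\nu\left[\frac{\partial\mathcal L}{\partial\eta}+\gamma\,\frac{\partial\mathcal L}{\partial\theta}\frac{\partial\theta}{\partial\eta}\right]. \tag{2}$$

**PROPOSITION 1.** *Let $x,y$ be linearly independent and $h'x\ne0$. Define $\mathcal L_\gamma(h)=\hat\sigma(\theta(h))^{2\gamma}\,h'h/(h'x)^2$.*

*(a) The bracket in (2) equals $\mathcal L\cdot\nabla_\eta\log\mathcal L_\gamma$.*

*(b) Up to a factor free of $h$, $\mathcal L_\gamma=(R_{xy}^2)^{\gamma}/(R_x^2)^{1+\gamma}$. Here $R_x^2$ and $R_{xy}^2$ are the uncentered $R^2$ from regressing $h$ on $x$ and on $(x,y)$.*

*(c) With $\hat e=y-\theta(h)x$ and $\hat\rho=x'\hat e/\hat e'\hat e$,*
$$\tfrac12\nabla_h\log\mathcal L_\gamma=\frac{h}{h'h}-\frac{x+\gamma\hat\rho\,\hat e}{h'x}.$$

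All proofs are in the Appendix. Since $h'\hat e=0$, part (c) says that the learner is trained to correlate with the label $x+\gamma\hat\rho\hat e$. The population version of the noise in this label is
$$w=v+\gamma\rho e,\qquad \sigma_\gamma^2:=\operatorname{Var}(w_i)=\sigma_v^2\,[1+\gamma(2+\gamma)r^2].$$
The regression coefficient of $e_i$ on $w_i$ is $\beta_\gamma=(1+\gamma)\sigma_{ev}/\sigma_\gamma^2$.

**Table 1** Three Weights on the Implicit Gradient

| $\gamma$ | Update | Minimizes | $\operatorname{Cov}(w_i,e_i)$ | $\sigma_\gamma^2/\sigma_v^2$ |
|---|---|---|---|---|
| $1$ | Bi-level | $R_{xy}^2/R_x^4$ | $2\sigma_{ev}$ | $1+3r^2$ |
| $0$ | Lazy (prediction) | $1/R_x^2$ | $\sigma_{ev}$ | $1$ |
| $-1$ | Reversed (LIML) | $1/R_{xy}^2$ | $0$ | $1-r^2$ |

### 3.2. The Estimator Recipe

The criterion ignores scale and sign. We therefore describe the learner by a nonrandom compact set $\mathcal S=-\mathcal S$ of unit vectors in $\mathbb R^n$.

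1. On the whole sample, let $\hat h_\gamma$ maximize $\mathcal L_\gamma^{-1/2}=h'x\cdot\hat\sigma(\theta(h))^{-\gamma}$ over $h\in\mathcal S$ with $h'x\ge0$. At $h'x=0$ the criterion is defined by continuity.
2. On the same sample, report $\hat\theta_\gamma=\theta(\hat h_\gamma)$ and the usual variance estimate $\mathcal L(\hat\theta_\gamma,\hat h_\gamma)$.

### 3.3. Asymptotic Distribution

**ASSUMPTION 1.** *$\mu^2=O(n)$ and $\max_i|h_i^*|\to0$. There is an integer $d$ with $\log n\le d=o(\mu^2)$ such that $\mathcal S$ is covered by at most $\exp(d)$ balls of radius $1/n$, and $\mathcal S$ contains some $h^\circ$ with $\|h^\circ-h^*\|\le\sqrt d/\mu$.*

The number $d$ measures complexity. For example, the covering condition holds with $d=O(P\log n)$ for a network with $P$ bounded weights whose normalized output is Lipschitz in the weights with a constant polynomial in $n$. The first-stage error is of order $\sqrt d/\mu$. The standard uniform bound on the overfitting term $(\hat h_\gamma-h^*)'e$ is of order $d/\mu$, which leads to the requirement $d=o(\mu)$.

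**ASSUMPTION 2.** *$(e_i,v_i)$ is strongly log-concave: it has a density $\exp(-V)$ with $V:\mathbb R^2\to(-\infty,\infty]$ strongly convex.*

This allows skewness and a nonlinear $\mathbb E[e_i\mid v_i]$. Let $\|t\|_{(d)}$ denote the sum of the $d$ largest values of $|t_i|$.

**ASSUMPTION 3.** *$\|\hat h_\gamma-h^*\|_{(d)}=o_p(\log^{-3/2}n)$.*

This says that the first-stage error is not concentrated on a few observations. An evenly spread error has $\|\cdot\|_{(d)}$ of order $d^{3/2}/(\mu\sqrt n)$. Section 5 verifies the assumption in two designs, and Section 4 removes it.

The following lemma is the key step. Throughout, $C$ denotes a constant that may change from line to line.

**LEMMA 1.** *Let $(W_i,\varepsilon_i)$, $i\le n$, be i.i.d. with $\mathbb EW_i=\mathbb E\varepsilon_i=\mathbb EW_i\varepsilon_i=0$ and $\mathbb EW_i^2=1$. Suppose $W_i$ has a log-concave density, and put $m(W_i)=\mathbb E[\varepsilon_i\mid W_i]$. Partition $\mathbb R^n$ into at most $\exp(d)$ convex Borel sets, where $d\ge1$ and $n\ge3$. Let $A$ be the cell containing $W=(W_1,\dots,W_n)$. Then, with $q=3\log n$ and an absolute constant $C$,*
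$$\sum_{i=1}^n\mathbb E\,\big|\mathbb E[\varepsilon_i\mid A]\big|\le C\,d\,\|m(W_1)\|_{L^q}\|W_1\|_{L^q}^2 .$$

Without convexity of the cells, or without the condition $\mathbb EW_i\varepsilon_i=0$, the sum can be of order $\sqrt{nd}$. The lemma applies to learning because the labels that lead to a given least squares fit form a convex set, whatever the class.

**LEMMA 2.** *Let $(W_i,\varepsilon_i)$ be as in Lemma 1, with $d\le n$ an integer. Let $\mathcal T\subset\mathbb R^n$ have at most $\exp(d)$ points, each with $\|t\|\le\alpha$ and $\|t\|_{(d)}\le\Lambda$. Let $\hat t$ maximize $t'W+c_t$ over $\mathcal T$, where the $c_t$ are constants and ties are broken in a fixed order. Suppose $\operatorname{Var}(t'\varepsilon\mid W\in B)\le\kappa\|t\|^2$ for every $t$ and every convex $B$ of positive probability. Then*
$$\mathbb E|\hat t'\varepsilon|\le\sqrt\kappa\,\alpha+C\Lambda\,\|m(W_1)\|_{L^q}\|W_1\|_{L^q}^2 .$$

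Our label depends on the estimate itself, so Lemma 2 does not apply to $\hat h_\gamma$ directly. The proof of the next theorem brackets $\hat h_\gamma$ between fits to labels with nonrandom coefficients.

**THEOREM 1.** *Let Assumption 1 hold. Suppose either that the errors are jointly normal, or that Assumptions 2 and 3 hold. Then $\mu^2\mathcal L(\hat\theta_\gamma,\hat h_\gamma)\xrightarrow{p}\sigma_e^2$ and*
$$\mu(\hat\theta_\gamma-\theta_0)=h^{*\prime}e+\beta_\gamma(\hat h_\gamma-h^*)'w+o_p(1)+O_p\big(|\beta_\gamma|\,d^{3/2}/\mu^2\big). \tag{3}$$

*(a) The reversed estimator $\hat\theta_{-1}$ is efficient, and its usual $t$-statistic converges in distribution to $N(0,1)$.*

*(b) Let $\gamma>-1$, $r\ne0$, $h^*\in\mathcal S$ and $d=o(\mu^{4/3})$. Then $\hat\theta_\gamma$ is efficient only if $\|\hat h_\gamma-h^*\|=o_p(\mu^{-1/2})$.*

With strong instruments, part (b) makes the $n^{-1/4}$ rate necessary for every other weight, in every class that it covers. With normal errors, part (a) needs only $d=o(\mu^2)$, the condition used for first-stage consistency.

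## 4. Bounded Errors and a Perturbed Criterion

Assumptions 2 and 3 can both be dropped if noise is added to the criterion. Draw $g\sim N(0,I_n)$ independently of the data, and put $\omega^2=n^{1/4}\log n$. Let
$$\tilde h\in\arg\max_{h\in\mathcal S,\ h'x\ge0}\ \big\{\hat\sigma(\theta(h))\,h'x+\omega\,h'g\big\},\qquad\tilde\theta=\theta(\tilde h).$$

**THEOREM 2.** *Let Assumption 1 hold with $\mu^2\asymp n$ and $d=o(n^{3/4}/\log n)$. Suppose $(e_i,v_i)$ is bounded, and $\max_i|h_i|\le C/\sqrt n$ for all $h\in\mathcal S\cup\{h^*\}$. Then $\tilde\theta$ is efficient, and its usual $t$-statistic converges in distribution to $N(0,1)$.*

The errors may be discrete, and the class needs no structure beyond its size and boundedness. The added noise makes the label noise log-concave. It also shrinks the function $m$ of Lemma 1 by a factor of order $\omega^2$, while raising the first-stage error by a factor of order $\omega$. The choice of $\omega$ balances these effects and does not depend on $d$.

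## 5. Analytical Studies

We now study four designs. Sections 5.1, 5.2 and 5.4 are modeled on the three linear designs that SHG simulate. Section 5.3 shows that the exponent $2/3$ is sharp.

### 5.1. A Sparse First Stage

**COROLLARY 1.** *Let the rows of the $n\times J$ matrix $Z$ be i.i.d., isotropic and sub-Gaussian with a bounded constant. Let $\pi=Za_0$, where $a_0$ is nonrandom and $s$-sparse with $\|a_0\|\asymp1$. Let $\mathcal S$ consist of the unit vectors $Za$ with $a$ $s$-sparse. Under Assumption 2, $\hat\theta_{-1}$ is efficient if*
$$s\log(Jn)=o\big(n^{2/3}/\log^{4/3}n\big).$$
*With normal errors, $s\log(Jn)=o(n)$ suffices.*

For these error laws, best-subset LIML goes past the full-sample condition of Belloni et al. (2012). Under normality it matches their split-sample condition without splitting.

### 5.2. Many Instruments without Sparsity

**COROLLARY 2.** *Let the errors be normal, and let $\mathcal S$ be the unit sphere of a $J$-dimensional subspace containing $\pi$. Suppose $\mu^2=O(n)$, $\log^3n=o(\mu)$, $\max_i|h_i^*|\to0$, $J\to\infty$ and $J/\mu\to c<\infty$. Then*
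$$\mu(\hat\theta_\gamma-\theta_0)\xrightarrow{d}N\big((1+\gamma)\sigma_{ev}c,\ \sigma_e^2\big),\qquad \frac{\mu^2}{J}\|\hat h_\gamma-h^*\|^2\xrightarrow{p}\sigma_\gamma^2 .$$

The cases $\gamma=0$ and $\gamma=-1$ are the familiar results for 2SLS and LIML. The bi-level program has twice the bias of 2SLS.

The second limit matters under sample splitting. On a fresh sample with the same design, the asymptotic variance $\sigma_e^2/(\hat h_\gamma'\pi)^2$ exceeds the bound by a fraction of about $\sigma_\gamma^2J/\mu^2$. At $r=0.5$, a value used by SHG, the three rows of Table 1 give excess variances in the ratio $1.75:1:0.75$.

### 5.3. Sign Restrictions and Skewed Errors

Let $n=2Jk$. Half of the observations form one group, and the rest form $J$ groups of size $k$. Let $\pi$ be the indicator of the large group. Let $\mathcal C$ be the cone of nonnegative combinations of the group indicators, and let $\mathcal S$ consist of the unit vectors in $\mathcal C\cup-\mathcal C$. Write $\kappa_3=\mathbb E[e_i(v_i-\rho e_i)^2]$, and let $\varphi$ be the standard normal density.

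**THEOREM 3.** *Let Assumption 2 hold and $J^{3/2}/n\to c<\infty$. Then*
$$\mu(\hat\theta_{-1}-\theta_0)\xrightarrow{d}N\big(c\,\kappa_3\,\varphi(0)/\sigma_{-1},\ \sigma_e^2\big).$$
*Assumption 1 holds with $d\asymp J\log n$, and $\|\hat h_{-1}-h^*\|_{(d)}=O_p\big((J\log n)^{3/2}/n\big)$.*

Theorem 1 covers this design when $J=o(n^{2/3}/\log^2n)$. Efficiency fails at $J\asymp n^{2/3}$ whenever $\kappa_3\ne0$. This occurs, for example, when $v_i$ has a nonzero third moment and $e_i-v_i$ is an independent normal variable. Hence Assumption 3 is sharp up to logarithms.

### 5.4. Searching among Technical Instruments

Let $\phi_1,\dots,\phi_J$ be orthonormal, for example cosines of different frequencies. Let $\mathcal S=\{\pm\phi_j\}$, and suppose that $h^*$ is one of the $\phi_j$.

**THEOREM 4.** *Let the errors be normal, $J\to\infty$, and $\mu^2=2c\,\sigma_v^2\log J$ for a fixed $c>0$.*

*(a) $\mathbb P(\hat h_\gamma=h^*)$ tends to one if $c>(1-r^2)^{-\gamma}$, and to zero if $c<(1-r^2)^{-\gamma}$. If $\max_{i,j}|\phi_{ji}|=O(n^{-1/2})$, the statement for $\gamma=1$ also holds for SHG's sandwich criterion $\sum_ih_i^2\hat e_i^2/(h'x)^2$.*

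*(b) Draw the relevant index uniformly. If $c<1-r^2$, every unit vector $\hat h$ computed from the data has $\hat h'h^*\xrightarrow{p}0$. If $c<1$, the same holds for every $\hat h$ computed without $y$.*

For $1-r^2<c<1$, the reversed criterion finds the optimal instrument, while every method that only predicts $x$ from $z$ fails. For $1<c<1/(1-r^2)$, prediction succeeds and the bi-level program fails.

## 6. Discussion and Conclusions

Minimizing a reported variance does not minimize the true variance, because the learner can lower the residual variance by moving the estimate toward OLS. Changing one sign in the update turns this effect into a bias correction. The correction survives a nonlinear, non-convex search over instruments on the estimation sample.

Our results concern exact, unpenalized optimizers in a linear model with one regressor and i.i.d. errors. They do not address convergence of gradient descent. Homoskedasticity is a real restriction, since even linear LIML can be inconsistent under heteroskedasticity with many instruments (Hausman et al. (2012)). Cross-fitting remains valid more broadly. We do not know whether the exponent $3/4$ is sharp, or whether Theorem 1 holds for all sub-Gaussian errors.

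## References

Anderson, T. W. and Rubin, H. (1949). Estimation of the parameters of a single equation in a complete system of stochastic equations. Annals of Mathematical Statistics, 20:46–63.

Angrist, J. D. and Frandsen, B. (2022). Machine labor. Journal of Labor Economics, 40:S97–S140.

Bekker, P. A. (1994). Alternative approximations to the distributions of instrumental variable estimators. Econometrica, 62:657–681.

Belloni, A., Chen, D., Chernozhukov, V., and Hansen, C. (2012). Sparse models and methods for optimal instruments with an application to eminent domain. Econometrica, 80:2369–2429.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. Journal of Functional Analysis, 22:366–389.

Breiman, L. (2000). Randomizing outputs to increase prediction accuracy. Machine Learning, 40:229–242.

Bu, Y., Zou, S., and Veeravalli, V. V. (2020). Tightening mutual information-based bounds on generalization error. IEEE Journal on Selected Areas in Information Theory, 1:121–130.

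Carrasco, M. and Tchuente, G. (2015). Regularized LIML for many instruments. Journal of Econometrics, 186:427–442.

Chen, J., Chen, D. L., and Lewis, G. (2020). Mostly harmless machine learning: Learning optimal instruments in linear IV models. arXiv:2011.06158.

Chen, Q., Syrgkanis, V., and Austern, M. (2022). Debiased machine learning without sample-splitting for stable estimators. arXiv:2206.01825.

De, A., Nadimpalli, S., and Servedio, R. A. (2024). Gaussian approximation of convex sets by intersections of halfspaces. In Proceedings of FOCS.

Donald, S. G. and Newey, W. K. (2001). Choosing the number of instruments. Econometrica, 69:1161–1191.

Hausman, J. A., Newey, W. K., Woutersen, T., Chao, J. C., and Swanson, N. R. (2012). Instrumental variable estimation with heteroskedasticity and many instruments. Quantitative Economics, 3:211–255.

Keane, M. and Neal, T. (2023). Instrument strength in IV estimation and inference: A guide to theory and practice. Journal of Econometrics, 235:1625–1653.

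Kleibergen, F. (2002). Pivotal statistics for testing structural parameters in instrumental variables regression. Econometrica, 70:1781–1803.

Ma, Y., Navjeevan, M., and Salahub, B. (2026). Choosing the dictionary and penalty for IV-LASSO. arXiv:2609.07033.

Moreira, M. J. (2003). A conditional likelihood ratio test for structural models. Econometrica, 71:1027–1048.

Navjeevan, M. (2023). An identification- and dimensionality-robust test for instrumental variables models. arXiv:2311.14892.

Prékopa, A. (1973). On logarithmic concave measures and functions. Acta Scientiarum Mathematicarum, 34:335–343.

Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. In Proceedings of AISTATS.

Singh, A., Hosanagar, K., and Gandhi, A. (2020). Machine learning instrument variables for causal inference. In Proceedings of the ACM Conference on Economics and Computation.

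Vershynin, R. (2018). High-Dimensional Probability. Cambridge University Press.

## Appendix

## A. Proofs

"W.h.p." means with probability tending to one. We use two standard facts.

* **Prékopa (1973).** Marginals of log-concave functions are log-concave.
* **Brascamp and Lieb (1976).** Suppose $X$ has density $\exp(-V)$ with $V-c\|\cdot\|^2/2$ convex. Then $\operatorname{Var}F(X)\le L^2/c$ for every $L$-Lipschitz $F$.

The hypothesis of the second fact is preserved by independent products and by conditioning on a convex set. It also implies that $X$ is sub-Gaussian.

### Proof of Proposition 1

We have $\log\mathcal L=\log\hat\sigma(\theta)^2+\log[h'h/(h'x)^2]$. Only the first term involves $\theta$, and only the second involves $h$ directly. This gives (a).

Let $y^\perp$ be the residual from regressing $y$ on $x$. Then
$$n\hat\sigma(\theta(h))^2=\|y^\perp\|^2+\|x\|^2(h'y^\perp/h'x)^2=\|y^\perp\|^2R_{xy}^2/R_x^2,$$
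which gives (b). Part (c) follows from $\nabla_h\theta=\hat e/h'x$ and $\partial_\theta\log\hat\sigma=-\hat\rho$. ■

### Proof of Lemma 1

Fix $i$. For a cell $a$, let $f_a(t)$ be the probability that $W$ lies in $a$ when its $i$th coordinate is replaced by $t$. By Prékopa's theorem $f_a$ is log-concave, and $\sum_af_a\equiv1$. Put
$$K_i(t)=\sum_a\Big(\sqrt{f_a(t)}-\sqrt{\mathbb P(A=a)}\Big)^2\le2 .$$
Squared Hellinger distance is at most relative entropy, so $\mathbb EK_i(W_i)$ is at most the mutual information $I(W_i;A)$. Since the $W_i$ are independent,
$$\sum_i\mathbb EK_i(W_i)\le I(W;A)\le d. \tag{4}$$

Take $t_1<t_2<t_3$ with $t_2=\lambda t_1+(1-\lambda)t_3$. Write $\Delta F=\lambda F(t_1)+(1-\lambda)F(t_3)-F(t_2)$. With $b_j=f_a(t_j)$, log-concavity gives
$$\Delta f_a\le\lambda b_1+(1-\lambda)b_3-b_1^\lambda b_3^{1-\lambda}\le(\sqrt{b_1}-\sqrt{b_3})^2 .$$
The last step is a reverse Young inequality. To check it, add the nonnegative expression obtained by exchanging $\lambda$ and $1-\lambda$, and apply the AM–GM inequality. Since $\sum_a\Delta f_a=0$, this one-sided bound controls absolute values:
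$$\sum_a|\Delta f_a|=2\sum_a(\Delta f_a)_+\le4\,[K_i(t_1)+K_i(t_3)]. \tag{5}$$

Let $U_1,U_2,U_3$ be independent copies of $W_i$, with order statistics $t_1<t_2<t_3$. Let $D_F$ be the determinant with rows $(1,U_j,F(U_j))$. A row operation gives $|D_F|=(t_3-t_1)|\Delta F|$.

By Andréief's identity, the integral form of Cauchy–Binet, $\mathbb E[D_mD_{f_a}]$ is six times the determinant of the matrix of cross moments of $(1,W_i,m(W_i))$ and $(1,W_i,f_a(W_i))$. The moment conditions make this matrix triangular, so
$$\mathbb E[D_mD_{f_a}]=6\,\mathbb E[m(W_i)f_a(W_i)]=6\,\mathbb E[\varepsilon_i1\{A=a\}].$$
Put $M=(t_3-t_1)|D_m|$. This is symmetric in the $U_j$, and $M\le8\max_jU_j^2\max_j|m(U_j)|$. Summing over $a$ and using (5),
$$\mathbb E\big|\mathbb E[\varepsilon_i\mid A]\big|\le\tfrac46\,\mathbb E\Big[M\sum_jK_i(U_j)\Big]=2\,\mathbb E[MK_i(U_1)].$$

Let $p=\log n$. By Hölder's inequality and $K_i\le2$, the right side is at most $4\|M\|_{L^p}(\mathbb EK_i)^{1-1/p}$. Also $\|M\|_{L^p}\le C\|m(W_1)\|_{L^q}\|W_1\|_{L^q}^2$. Finally, concavity and (4) give
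$$\sum_i(\mathbb EK_i)^{1-1/p}\le n^{1/p}d^{1-1/p}\le3d .\qquad■$$

### Proof of Lemma 2

Each event $\{\hat t=t\}$ is an intersection of open and closed half-spaces in $W$. These events therefore form a convex partition, and
$$\mathbb E\big|\hat t'\varepsilon-\hat t'\mathbb E[\varepsilon\mid\hat t]\big|\le\sqrt\kappa\,\alpha .$$
Split $\hat t'\mathbb E[\varepsilon\mid\hat t]$ into the $d$ coordinates where $|\hat t_i|$ is largest and the rest. The first part has mean absolute value at most
$$\Lambda\,\mathbb E\max_i|m(W_i)|\le\Lambda n^{1/q}\|m(W_1)\|_{L^q}.$$
On the remaining coordinates $|\hat t_i|\le\Lambda/d$, so Lemma 1 bounds the second part. Since $n^{1/q}\le2$ and $\|W_1\|_{L^q}\ge1$, the result follows. ■

### Proof of Theorem 1

Drop the subscript $\gamma$ and write $\hat\delta=\hat h-h^*$.

*Step 1: uniform bounds.* Apply a sub-Gaussian union bound over the centers of the cover. W.h.p., for $u\in\{e,v\}$, we have $\|u\|\le C\sqrt n$, $|h^{*\prime}u|\le\sqrt d$, and
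$$|(h-h^*)'u|\le C\sqrt d\,\|h-h^*\|+C/\sqrt n\quad\text{for all }h\in\mathcal S. \tag{6}$$
On the same event, these bounds extend to all linear combinations of $e$ and $v$ with bounded coefficients, with larger constants.

*Step 2: linearization and rate.* Put $a=h'x$, $b=h'e$, $\rho_n=x'e/e'e$ and $\psi_n=x'x/e'e$. After multiplication by $\hat\sigma(\theta_0)^\gamma$, the criterion is
$$Q(h)=a^{1+\gamma}\,(a^2-2\rho_nab+\psi_nb^2)^{-\gamma/2}. \tag{7}$$
Because $\mu^2=O(n)$, we have $\zeta:=\mu|\rho_n-\rho|=O_p(1)$. Because also $|r|<1$, the quadratic form in (7) has eigenvalues bounded away from zero and infinity w.h.p. Hence $Q\le C(a+|b|)$.

By Step 1, $|b|\le C\sqrt d=o(\mu)$ on $\mathcal S$. Fix $c>0$. A Taylor expansion in $b/a$ gives, uniformly over $h\in\mathcal S$ with $a\ge c\mu$,
$$Q(h)=h'(\pi+w)+\operatorname{rem}(h),\qquad|\operatorname{rem}(h)|\le C(\zeta^2+b^2)/\mu. \tag{8}$$
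In particular, $|\operatorname{rem}(h)|\le Cd/\mu$ w.h.p.

Now $Q(\hat h)\ge Q(h^\circ)=\mu(1+o_p(1))$. This forces $\hat h'x\ge c\mu$ for some fixed $c>0$, so (8) applies to $\hat h$. Using $h'\pi=\mu-\mu\|h-h^*\|^2/2$ and (6), the same comparison gives
$$\mu\|\hat\delta\|^2/2\le C\sqrt d\,\|\hat\delta\|+Cd/\mu .$$
Thus $\|\hat\delta\|\le\alpha_n:=C_1\sqrt d/\mu$ w.h.p., for a constant $C_1$. Assumption 3 has not been used so far.

Let $\mathcal S'=\{h\in\mathcal S:\|h-h^*\|\le\alpha_n\}$. In the non-normal case, also require $\|h-h^*\|_{(d)}\le\Lambda_n$. By Assumption 3, a nonrandom $\Lambda_n=o(\log^{-3/2}n)$ can be chosen so that $\hat h\in\mathcal S'$ w.h.p. Uniformly on $\mathcal S'$, w.h.p.,
$$|(h-h^*)'u|\le Cd/\mu,\qquad h'x=\mu\big(1+O(\sqrt d/\mu)\big). \tag{9}$$
Choose a nonrandom $2/n$-net $\mathcal N\subset\mathcal S'$ of $\mathcal S'$ with at most $\exp(d)$ points.

*Step 3: comparison fits.* Put $\tilde e=e-\beta w$, whose coordinates are uncorrelated with those of $w$. For nonrandom $\tau\in[-1,1]$, put $w_\tau=w+\tau\tilde e$. Let $h_\tau$ maximize $h'(\pi+w_\tau)$ over $\mathcal N$, with ties broken in a fixed order.

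Write the population regression $\tilde e=c_\tau w_\tau+\varepsilon_\tau$, where $|c_\tau|\le C|\tau|$. Put $\xi_\tau=(h_\tau-h^*)'\varepsilon_\tau$. By (9), w.h.p. and for all $\tau$ at once,
$$|(h_\tau-h^*)'\tilde e|\le|\xi_\tau|+C|\tau|d/\mu. \tag{10}$$

Apply Lemma 2 with $\mathcal T=\mathcal N-h^*$, $\varepsilon=\varepsilon_\tau$, and $W$ equal to $w_\tau$ standardized. The coordinates of $W$ are log-concave by Prékopa's theorem. A convex event in $W$ is convex in $(e,v)$, so $\kappa\le C$ by Brascamp–Lieb. Each $L^q$ norm is $O(\sqrt{\log n})$, and $m=0$ for normal errors. Therefore
$$\sup_{|\tau|\le1}\mathbb E|\xi_\tau|\le C\alpha_n+C\Lambda_n\log^{3/2}n\to0, \tag{11}$$
where the second term is absent in the normal case.

*Step 4: bracketing.* Put $T_0=1+|\beta|d/\mu$ and $\tau_j=2^jT_0/\sqrt d$. By (11) and Markov's inequality,
$$\Xi:=\sum_{j\ge0:\ \tau_j\le1}2^{-j}\big(|\xi_{\tau_j}|+|\xi_{-\tau_j}|\big)=o_p(1).$$
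Let $k\ge0$ be the smallest integer with $T:=2^kT_0\ge|\hat h'e|$. By (9), $T=O_p(1+d/\mu)=o_p(\sqrt d)$, so $\tau_k=T/\sqrt d\le1$ w.h.p. For $\tau=\pm\tau_k$, (10) gives
$$|(h_\tau-h^*)'\tilde e|\le2^k\Xi+CT\sqrt d/\mu. \tag{12}$$
For every $h$,
$$h'e=h^{*\prime}e+\beta(h-h^*)'w+(h-h^*)'\tilde e. \tag{13}$$
By (9), (12) and (13), $h_\tau'e=T\cdot O_p(1)$. Hence by (8), both $\operatorname{rem}(\hat h)$ and $\operatorname{rem}(h_\tau)$ are $T^2\cdot O_p(1/\mu)$.

Optimality of $\hat h$ and of $h_\tau$ gives
$$Q(\hat h)\ge Q(h_\tau),\qquad h_\tau'(\pi+w_\tau)\ge\hat h'(\pi+w_\tau)-C/\sqrt n,$$
where the last term is the error of the net. Adding these and using (8),
$$\tau(\hat h-h_\tau)'\tilde e\le T^2\cdot O_p(1/\mu)+C/\sqrt n .$$
Divide by $|\tau|=T/\sqrt d$, use both signs of $\tau$, and apply (12). This yields
$$|\hat\delta'\tilde e|\le2^k\Xi+T\cdot O_p(\sqrt d/\mu). \tag{14}$$
By (13), $|\hat h'e|\le O_p(T_0)+T\cdot o_p(1)$. Since $T\le T_0+2|\hat h'e|$, it follows that $2^k=O_p(1)$. So (14) is $o_p(1)+O_p(T_0\sqrt d/\mu)$.

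*Step 5: conclusions.* By (9),
$$\mu(\hat\theta-\theta_0)=\mu\,\hat h'e/\hat h'x=\hat h'e+O_p(T_0\sqrt d/\mu).$$
Together with (13) and (14), this proves (3). Also $\hat\theta\xrightarrow{p}\theta_0$ and $\|x\|^2=O_p(n)$, so $\hat\sigma(\hat\theta)^2\xrightarrow{p}\sigma_e^2$. With (9), this gives the limit of the variance estimate.

Part (a) follows from $\beta_{-1}=0$ and Lindeberg's theorem, which gives $h^{*\prime}e\xrightarrow{d}N(0,\sigma_e^2)$.

In part (b), $\beta\ne0$ and the remainder in (3) vanishes. Efficiency therefore implies $\hat\delta'w=o_p(1)$ and $\hat h'e=O_p(1)$. Then $Q(\hat h)\ge Q(h^*)$ and (8) give
$$\mu\|\hat\delta\|^2/2\le\hat\delta'w+O_p(1/\mu)=o_p(1).\qquad■$$

### Proof of Theorem 2

Take $\gamma=-1$, so that $\beta=0$, $\tilde e=e$ and $T_0=1$. The vector $\tilde h$ maximizes $Q(h)+\hat\omega\,h'g$, where $\hat\omega=\omega/\hat\sigma(\theta_0)$.

We first replace $\hat\omega$ by the constant $\bar\omega=\omega/\sigma_e$. Write $\hat\omega^2/\bar\omega^2=1+\chi$, where $\chi=O_p(n^{-1/2})$. Given the data, the likelihood ratio of $N(0,\hat\omega^2I_n)$ to $N(0,\bar\omega^2I_n)$ has second moment $(1-\chi^2)^{-n/2}=O_p(1)$ under the latter law. By Cauchy–Schwarz, $o_p(1)$ conclusions proved with $\bar\omega$ also hold with $\hat\omega$.

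We now follow the proof of Theorem 1 with $w+\bar\omega g$ in place of $w$.

*Steps 1 and 2.* Step 1 also holds for $u=g$. The perturbation is at most $C\bar\omega\sqrt d=o(\mu)$ on $\mathcal S$. Step 2 therefore gives the radius
$$\alpha_n=C_1\bar\omega\sqrt d/\mu\to0 .$$
On $\mathcal S'$ we have $h'x=\mu(1+o(1))$, and $|(h-h^*)'u|\le C\sqrt d\,\alpha_n$ for $u\in\{e,v,g\}$. By boundedness we may take $\Lambda_n=Cd/\sqrt n$.

*Step 3.* The label noise is now $Y=u_\tau+\bar\omega g$, with $u_\tau=w+\tau e$. Its regression coefficient is $c_\tau=\tau\sigma_e^2/\operatorname{Var}(Y_i)$. Hence
$$|c_\tau(h-h^*)'Y|\le C|\tau|\,\bar\omega^{-1}\sqrt d\,\alpha_n\le C|\tau|d/\mu,$$
so (10) is unchanged. It remains to recover (11), with $W$ equal to $Y$ standardized.

The density $p$ of $Y_i$ satisfies, for large $n$,
$$-(\log p)''=\bar\omega^{-2}-\bar\omega^{-4}\operatorname{Var}(u_{\tau i}\mid Y_i)\ge\bar\omega^{-2}/2 .$$
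So $W_i$ is strongly log-concave, uniformly in $n$ and $\tau$.

Let $\Phi(\lambda_1,\lambda_2)$ be the mean of $e_i$ when the error law is tilted by $\exp(\lambda_1u_{\tau i}-\lambda_2u_{\tau i}^2/2)$. By Bayes' rule,
$$\mathbb E[e_i\mid Y_i]=\Phi(Y_i/\bar\omega^2,\,1/\bar\omega^2).$$
The first and second derivatives of $\Phi$ are joint cumulants of bounded variables, so they are uniformly bounded. Also $\Phi(0,0)=0$ and $\partial_1\Phi(0,0)=\tau\sigma_e^2$. Thus
$$|\Phi(\lambda_1,\lambda_2)-\tau\sigma_e^2\lambda_1|\le C(\lambda_1^2+|\lambda_2|).$$
Since $|c_\tau-\tau\sigma_e^2/\bar\omega^2|\le C/\bar\omega^4$, the function $m(W_i)=\mathbb E[e_i\mid Y_i]-c_\tau Y_i$ satisfies
$$|m(W_i)|\le C(1+W_i^2)/\bar\omega^2 .$$
It is also $C$-Lipschitz, because $\partial_1\Phi$ is bounded.

Given $W$, the variables $\varepsilon_{\tau i}-m(W_i)=e_i-\mathbb E[e_i\mid Y_i]$ are independent, centered and bounded. Brascamp–Lieb applied to $\sum_it_im(W_i)$ then gives $\kappa\le C$. Lemma 2 yields
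$$\sup_{|\tau|\le1}\mathbb E|\xi_\tau|\le C\alpha_n+\frac{Cd\log^2n}{\bar\omega^2\sqrt n}\le C\alpha_n+\frac{Cd\log n}{n^{3/4}}\to0 .$$

*Steps 4 and 5.* We still have $T=O_p(1+\sqrt d\,\alpha_n)=o_p(\sqrt d)$. The error of the net becomes $C\bar\omega/\sqrt n$. After division by $|\tau|\ge d^{-1/2}$, it adds $O(\alpha_n)$ to (14). The rest of Step 4 is unchanged and gives $\tilde h'e=h^{*\prime}e+o_p(1)$. Since $\tilde h'x/\mu\xrightarrow{p}1$, both claims follow as in Step 5. ■

### Proof of Corollary 1

The set $\mathcal S$ is a union of at most $J^s$ unit spheres of subspaces of dimension at most $s$. We may therefore take $d=\lceil s\log(3Jn)\rceil$.

Since $d=o(n)$, the restricted isometry property (Vershynin (2018), Section 10.5) gives $\|Za\|\asymp\sqrt n\|a\|$ for all $2s$-sparse $a$, w.h.p. Also $\max_i|h_i^*|\le C\sqrt{\log n/n}$ w.h.p. We condition on designs with these properties. Assumption 1 then holds, which settles the normal case.

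Next, $\|Za\|_{(d)}$ is the maximum of $b'Za$ over at most $(2n)^d$ vectors $b$, each with $d$ entries equal to $\pm1$ and the rest zero. For unit $a$, each $b'Za$ has mean at most $d$ in absolute value and sub-Gaussian fluctuations of scale $C\sqrt d$. Take a union bound over $b$ and over $1/2$-nets of the $2s$-sparse unit spheres. W.h.p.,
$$\|Za\|_{(d)}\le Cd\sqrt{\log n}\,\|a\|\quad\text{for all $2s$-sparse }a .$$
The rate from Step 2 now gives $\|\hat\delta\|_{(d)}=O_p(d^{3/2}\sqrt{\log n}/n)$. Under the stated condition, this implies Assumption 3. ■

### Proof of Corollary 2

Take $d=\lceil J\log(3n)\rceil$, so that $d^{3/2}/\mu^2\to0$. Let $P$ be the projection on the subspace, and put $P_\perp=P-h^*h^{*\prime}$.

By Proposition 1(c), $\hat h$ is a positive multiple of $P(x+\gamma\hat\rho\hat e)$. Since $\hat\theta$ is consistent, $\hat h$ is w.h.p. a positive multiple of $\pi+P\bar w$, where $\bar w=w+\tau e$ for a scalar $\tau=o_p(1)$. Hence
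$$\hat\delta=(1+o_p(1))\,P_\perp\bar w/\mu+O_p(J/\mu^2)\,h^* .$$
By normality and the law of large numbers, $\|P_\perp\bar w\|^2/J$ and $w'P_\perp\bar w/J$ both tend in probability to $\sigma_\gamma^2$. This gives the second limit, and also $\hat\delta'w\xrightarrow{p}\sigma_\gamma^2c$. Substituting in (3) gives the first limit. ■

### Proof of Theorem 3

Here $w=v-\rho e$ and $\mu^2=n/2$. Assumption 1 holds with $d=\lceil(J+1)\log(3n)\rceil$. By Step 2, $\hat h\in\mathcal C$ w.h.p., $\hat h'x/\mu\xrightarrow{p}1$, and $\hat\Delta:=\hat\theta-\theta_0=o_p(1)$.

By Proposition 1(c), the first-order conditions on the convex cone $\mathcal C$ say that $(\hat h'x)\hat h$ is the projection of $x-\hat\rho\hat e$ on $\mathcal C$. Now
$$x-\hat\rho\hat e=(1+\hat\rho\hat\Delta)(\pi+w+\tau e),\qquad\tau=\rho-\frac{\hat\rho}{1+\hat\rho\hat\Delta}=O_p\big(n^{-1/2}+|\hat\Delta|\big).$$
Let $\phi_j$ be the normalized indicator of the $j$th small group. Put $U_j=\phi_j'w$ and $E_j=\phi_j'e$. Then $\hat h$ is the normalization of
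$$(\mu+O_p(1))\,h^*+\sum_j(U_j+\tau E_j)_+\,\phi_j, \tag{15}$$
a vector of length $\mu(1+o_p(1))$. Since the positive part is 1-Lipschitz,
$$(1+o_p(1))\,\mu\hat\Delta=h^{*\prime}e+\frac1\mu\sum_j(U_j)_+E_j+o_p(1)+O_p(|\tau|J/\mu).$$
The last term is $o_p(1+\mu|\hat\Delta|)$. The second term on the right has variance $O(J/n)\to0$, so it remains to find its mean.

Relabel the observations of one small group as $1,\dots,k$. Let $p_k$ be the density of $U^-=k^{-1/2}\sum_{i=2}^kw_i$. Put $G(t)=\mathbb E(U^-+t)_+$, so that $G''(t)=p_k(-t)$. By symmetry,
$$\mathbb E[(U_j)_+E_j]=\sqrt k\,\mathbb E\big[e_1G(w_1/\sqrt k)\big].$$
Because $\mathbb Ee_1=\mathbb Ee_1w_1=0$, Taylor's formula gives
$$\sqrt k\,\mathbb E[(U_j)_+E_j]=\mathbb E\Big[e_1w_1^2\int_0^1(1-t)\,p_k(-tw_1/\sqrt k)\,dt\Big].$$
The density of $w_i$ is bounded and $k\to\infty$. By the local limit theorem, $p_k$ converges uniformly to the $N(0,\sigma_{-1}^2)$ density. The right side therefore tends to $\kappa_3\varphi(0)/(2\sigma_{-1})$. Since $J/(\mu\sqrt k)=2J^{3/2}/n\to2c$, the limit law follows.

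Finally, $\max_j(|U_j|+|E_j|)=O_p(\sqrt{\log n})$. So (15) gives $\max_i|\hat\delta_i|=O_p(\sqrt{J\log n}/n)$. Multiplying by $d$ proves the last claim. ■

### Proof of Theorem 4

(a) Since $J\le n$, we have $\mu^2=o(n)$. Hence $\rho_n\xrightarrow{p}\rho$ and $\psi_n\xrightarrow{p}\sigma_v^2/\sigma_e^2$. Put $(a_j,b_j)=(\phi_j'x,\phi_j'e)$. Let $N_j^2=(a_j,b_j)\Sigma^{-1}(a_j,b_j)'$, where $\Sigma$ is the covariance matrix of $(v_i,e_i)$.

By (7), up to a common constant and a factor $1+o_p(1)$ that is uniform in $j$, the criterion equals
$$Q_j=(|a_j|/\sigma_v)^{1+\gamma}N_j^{-\gamma}.$$
For the irrelevant indices, $N_j^2=a_j^2/\sigma_v^2+\chi_j^2$, where all the $a_j/\sigma_v$ and $\chi_j$ are independent standard normal. Thus $Q_j\le N_j$, and the largest such $N_j$ is $(1+o_p(1))\sqrt{2\log J}$. The irrelevant index with the largest $|a_j|$ has $\chi_j=O_p(1)$, so its $Q_j$ is also $(1+o_p(1))\sqrt{2\log J}$.

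At the relevant index, $a_j=\mu+O_p(1)$ and $b_j=O_p(1)$. Hence
$$Q_j=(1+o_p(1))\,(1-r^2)^{\gamma/2}\sqrt{2c\log J}.$$
Comparing the two values proves the threshold.

The sandwich criterion replaces the sample second moment matrix of $(x_i,e_i)$ by $\sum_i\phi_{ji}^2(x_i,e_i)'(x_i,e_i)$. By Bernstein's inequality and $\max_i|\pi_i|\to0$, this tends to $\Sigma$ uniformly in $j$. The same argument therefore applies.

(b) Suppose that $\theta_0$, $\mu$ and $\Sigma$ are known. The data are then equivalent to $e$ and $x-\rho e=\pi+w$, where $w\sim N(0,\sigma_v^2(1-r^2)I_n)$ is independent of $e$. The posterior mode of the index maximizes $\phi_j'(\pi+w)$.

By Bessel's inequality, the posterior mean of $(\hat h'h^*)^2$ is at most the largest posterior probability. So $\mathbb E(\hat h'h^*)^2$ is at most the probability that the posterior mode is correct. The relevant score is $\mu+O_p(1)$, and the largest irrelevant score is
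$$(1+o_p(1))\sqrt{2\sigma_v^2(1-r^2)\log J}.$$
That probability therefore tends to zero when $c<1-r^2$. Without $y$, the same argument applies to $x=\pi+v$ and gives the condition $c<1$. ■
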